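\documentclass{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\cP}{\mathcal{P}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\all}{\mathrm{all}}
\newcommand{\lin}{\mathrm{lin}}
\newcommand{\var}{\mathrm{var}}
\newcommand{\sfq}{\mathsf{q}}
\newcommand{\sfp}{\mathsf{p}}

\title{Instance-Optimal Confidence Intervals and Sharp Sample Size Thresholds for R\'enyi and Other Divergences}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how many samples are needed to estimate a divergence between probability measures $Q$ and $P$ when all that is known is that $\log dQ/dP$ lies in a given class of critics, such as a neural network family. For every class of finite VC dimension $V$, and simultaneously for all divergences that obey data processing, we construct confidence intervals that match the two-point lower bound at every pair $(Q,P)$, up to a factor $V\log^2n$ in the sample size $n$. Nothing is assumed about supports, tails, smoothness, or the size of the critics. We further show that a rank-weighted R\'enyi-Donsker-Varadhan estimator is optimal, in the same sense, among all lower confidence bounds that are valid without a model. For high dimensional product measures these results give exact exponential thresholds. With the critics of an exponential family, the threshold for every order in $(0,1]$ is the Chernoff information, and logistic regression attains it. For example, certifying a Kullback-Leibler divergence $R$ between shifted Gaussians takes $e^{R/4+o(R)}$ samples with affine critics, but $e^{R+o(R)}$ samples with ReLU networks that have two hidden units.
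\end{abstract}

\section{Introduction}

Divergences between two probability measures, $Q$ and $P$, are estimated from samples in independence testing, generative modeling and privacy auditing. In high dimensions this is usually done by maximizing an empirical objective functional over a class of functions, called critics \cite{NWJ,MINE}. Birrell, Dupuis, Katsoulakis, Rey-Bellet and Wang \cite{BDKRW} brought this method to the R\'enyi divergences by proving that
\begin{align}\label{eq:RDV}
R_\alpha(Q\|P)=\sup_\phi J_\alpha(\phi;Q,P),\qquad J_\alpha(\phi;Q,P)\equiv\frac1{\alpha-1}\log\int e^{(\alpha-1)\phi}dQ-\frac1\alpha\log\int e^{\alpha\phi}dP,
\end{align}
with the supremum over bounded measurable functions. They proved consistency of the resulting neural network estimators, and observed numerically that estimation deteriorates as $\alpha$ approaches $0$ or $1$ and is harder still for $\alpha>1$.

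The finite-sample bounds in \cite{BDKRW} and in later work \cite{SK,KVA} require uniformly bounded critics, and their constants grow exponentially with that bound. They do not tell us how many samples a given pair $(Q,P)$ needs, or whether a failure is due to the estimator or to the problem. In the other direction, McAllester and Stratos \cite{MS} showed that $n$ samples cannot certify a Kullback-Leibler (KL) divergence larger than $O(\log n)$ if nothing is assumed. This leaves open what is gained by knowing that a critic class contains the optimizer.

In this paper we answer these questions for all critic classes of finite VC dimension and all divergences at once. Let $\cP_\Phi$ be the set of pairs with $\log dQ/dP\in\Phi$; the measure $P$ is otherwise arbitrary. For a divergence $D$, let $D^-(\delta)$ and $D^+(\delta)$ be its infimum and supremum over the pairs in $\cP_\Phi$ within Hellinger distance $\delta$ of the true one. By Le Cam's two-point argument, every valid confidence interval must usually contain $[D^-(c/\sqrt n),D^+(c/\sqrt n)]$. Our main result, Theorem \ref{thm:main}, is that this is essentially the only obstruction. We construct intervals such that, with high probability,
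\begin{align}\label{eq:preview}
D(Q\|P)\in[L_n,U_n]\subset[D^-(\delta_n),D^+(\delta_n)]\quad\text{for all }D,\qquad \delta_n^2=O\!\left(\frac{V\log^2n}{n}\right).
\end{align}

The difficulty is that $Q$ and $P$ cannot in general be learned in Hellinger distance. Pairs that fit the data perfectly may even be singular with respect to the true one. We show that every pair that fits the data lies, in the Blackwell order, between two pairs in $\cP_\Phi$ that \emph{are} close to the truth (Theorem \ref{thm:sandwich}).

In Section \ref{sec:var} we treat lower bounds that must remain valid when the critic class is wrong, and show that reweighting the samples in \eqref{eq:RDV} by their ranks gives an optimal one. In Section \ref{sec:thresholds} we evaluate these results for high dimensional product measures and find three different thresholds: for the critics of an exponential family, for ReLU critics or no model at all, and for the estimator of \cite{BDKRW}. The first can be far below the divergence itself, so a correct model can overcome the $\log n$ barrier. The proofs are in Section \ref{sec:proofs}.

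\subsection{Related Work}

Rates for neural estimators of $f$-divergences over regular classes are given in \cite{SG}. For R\'enyi divergences, \cite{SK} proves deviation inequalities for neural estimators when the likelihood ratio is bounded. The paper \cite{KVA} gives confidence intervals for the objective restricted to a bounded class, with a matching lower bound for estimating that objective uniformly. Clipped critics were proposed in \cite{SE} to control the variance.

Two-point bounds are known to be attainable for linear functionals on convex models \cite{DL,JN}. Here the functionals are nonlinear and the model is not convex. Compton and Valiant \cite{CV} studied attainability at each instance for location estimation, where it holds for some models and fails for others. Compton and Li \cite{CL} used relative VC inequalities and reverse data processing \cite{PJL} to learn a density in Hellinger distance. Our Lemma \ref{lem:critic} adapts that idea to the critic. Their condition on the level sets of ratios of candidate densities fails here, because $P$ is unrestricted.

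For a fixed parametric density ratio model and $n\to\infty$, logistic regression is efficient \cite{Qin} and efficient estimators of $f$-divergences are known \cite{KSS}. The overlap of $Q$ and $P$ has long been known to govern the asymptotic variance of bridge sampling \cite{Bennett,MW}, and it is also the source of the Chernoff information in Theorem \ref{thm:thresholds}. The threshold for the estimator of \cite{BDKRW} builds on the importance sampling threshold of Chatterjee and Diaconis \cite{CD}.

\section{Background on Divergences and Critic Classes}

A \emph{pair} $\pi=(Q,P)$ consists of two probability measures on a measurable space $\Omega$, and $\cP_\all$ is the set of all pairs. We write $\mu=Q+P$ and $\eta=dQ/d\mu$, and we use primes for the same objects attached to $\pi'$. For $\alpha>0$, $\alpha\ne1$, the R\'enyi divergence, normalized as in \cite{BDKRW}, is
\begin{align}
R_\alpha(\pi)=\frac{\log A(\pi)}{\alpha(\alpha-1)},\qquad A(\pi)=\int\eta^\alpha(1-\eta)^{1-\alpha}d\mu.
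\end{align}
We let $R_1$ be the KL-divergence and read the first term of $J_1$ as $\int\phi\,dQ$. Then \eqref{eq:RDV} holds for all $\alpha>0$, and $\log dQ/dP$ is an optimizer when it is bounded. For $\alpha<1$ we have $R_\alpha(Q\|P)=R_{1-\alpha}(P\|Q)$.

\begin{definition}
We write $\pi\preceq\pi'$ (the Blackwell order) if $\int\chi(\eta)d\mu\le\int\chi(\eta')d\mu'$ for all continuous convex $\chi:[0,1]\to\mathbb R$. A {\bf divergence} is a map $D:\cP_\all\to[0,\infty]$ that is nondecreasing in this order.
\end{definition}

This includes all R\'enyi divergences and all $f$-divergences, by monotone approximation of $\chi$. On a standard Borel space it includes every functional that satisfies the data processing inequality \cite{Blackwell}.

For finite measures, and for pairs of them, define the Hellinger distances by
\begin{align}
H(\nu,\nu')^2=\int\big(\sqrt{d\nu}-\sqrt{d\nu'}\big)^2,\qquad h(\pi,\pi')^2=H(Q,Q')^2+H(P,P')^2.
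\end{align}
Recall that $H^2$ is convex, is at most the $L^1$ distance, and does not increase under measurable maps. Also $H(\mu,\mu')\le h(\pi,\pi')$ and $\|Q-Q'\|_1\le2H(Q,Q')$. For $F\ge0$, the triangle inequality in $L^2$ gives
\begin{align}\label{eq:sqrt}
\left|\Big(\int Fd\nu\Big)^{1/2}-\Big(\int Fd\nu'\Big)^{1/2}\right|\le\|F\|_\infty^{1/2}H(\nu,\nu').
\end{align}
Given $\pi\in\cP\subset\cP_\all$, we let $D^-(\pi,\cP,\delta)$ and $D^+(\pi,\cP,\delta)$ be the infimum and supremum of $D$ over $\{\pi'\in\cP:h(\pi,\pi')\le\delta\}$.

A \emph{critic class} $\Phi$ is a set of real-valued measurable functions on $\Omega$ that is closed under adding constants. Its model is
\begin{align}
\cP_\Phi=\{(Q,P)\in\cP_\all:\ dQ=e^gdP\text{ for some }g\in\Phi\},
\end{align}
and we call $g$ the critic of the pair. Let $\mathcal S$ consist of the preimages of open and closed half-lines under the functions in $\Phi\cup(\Phi-\Phi)$. Let $V$ be the VC dimension of $\mathcal S$, which we assume is finite, and let $\cB$ consist of all intersections of three sets in $\mathcal S$. A linear space of dimension $k$ has $V=O(k)$. A ReLU architecture with $k$ parameters and $l$ layers has $V=O(kl\log k)$, with no restriction on the weights \cite{BHLM}.

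\begin{definition}
Two finite measures are {\bf $\epsilon$-close} on a family of sets if $|\sqrt{\nu(B)}-\sqrt{\nu'(B)}|\le\epsilon$ for every $B$ in the family. Two pairs are $\epsilon$-close if both of their components are.
\end{definition}

We observe $n$ independent samples from each of $Q$ and $P$, with empirical measures $\pi_n=(Q_n,P_n)$. For $\beta\in(0,1)$ define
\begin{align}
\epsilon_n=2\sqrt{\frac{3V\log(2n+1)+\log(16/\beta)}{n}},\qquad\omega(\epsilon)=\epsilon\sqrt{1+\log_+(1/\epsilon)}.
\end{align}
The relative VC inequalities \cite[Theorem 5.1]{BBL} state that each of $\sup_{B\in\cB}(P-P_n)(B)/\sqrt{P(B)}$ and $\sup_{B\in\cB}(P_n-P)(B)/\sqrt{P_n(B)}$ exceeds $\epsilon$ with probability at most $4Ne^{-n\epsilon^2/4}$. Here $N$ is the largest number of traces of $\cB$ on $2n$ points, and $N\le(2n+1)^{3V}$ by Sauer's lemma. Hence, for every pair $\pi$,
\begin{align}\label{eq:event}
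\mathbb P_\pi(\mathcal E_n)\ge1-\beta,\qquad\mathcal E_n\equiv\{\pi_n\text{ is $\epsilon_n$-close to $\pi$ on }\cB\}.
\end{align}
We make the customary assumption that the suprema and infima defining our statistics are measurable.

\section{Instance-Optimal Confidence Intervals for Divergences}

A confidence interval, or a one-sided bound, is \emph{valid on $\cP$ at level $1-\beta$} if it covers $D(\pi)$ with $\mathbb P_\pi$-probability at least $1-\beta$ for every $\pi\in\cP$. Define
\begin{align}\label{eq:interval}
\mathcal C_n=\{\pi'\in\cP_\Phi:\ \pi'\text{ is $\epsilon_n$-close to $\pi_n$ on }\cB\},\qquad L_n=\inf_{\mathcal C_n}D,\qquad U_n=\sup_{\mathcal C_n}D,
\end{align}
with $[L_n,U_n]=[0,\infty]$ if $\mathcal C_n$ is empty. The following is our main result; it is proved in Section \ref{sec:proof_main}.

\begin{theorem}[Instance-Optimal Confidence Intervals]\label{thm:main}
There is a universal constant $c_0$ such that the following hold, with $\delta_n=c_0\,\omega(\epsilon_n)$.
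\begin{enumerate}
\item For every $\pi\in\cP_\Phi$, with probability at least $1-\beta$, all divergences $D$ satisfy
\begin{align}\label{eq:main}
D^-(\pi,\cP_\Phi,\delta_n)\le L_n\le D(\pi)\le U_n\le D^+(\pi,\cP_\Phi,\delta_n).
\end{align}
\item Let $L$ and $U$ be any lower and upper confidence bounds for $D$ that are valid on a set $\cP$ at level $1-\beta$. For every $\pi\in\cP$ and $t>0$, each of the events
\begin{align}
L\le D^-(\pi,\cP,t/\sqrt n),\qquad U\ge D^+(\pi,\cP,t/\sqrt n)
\end{align}
has $\mathbb P_\pi$-probability at least $1-\beta-t$.
\end{enumerate}
\end{theorem}

Part 2 is Le Cam's classical argument; the new assertion is part 1. For fixed $\beta$ we have $\delta_n^2=O(V\log^2n/n)$. The two parts immediately give the sample complexity of each pair.

\begin{corollary}[Sample Complexity]
Let $\pi\in\cP_\Phi$, $D(\pi)<\infty$ and $\tau>0$, and define
\begin{align}
\Delta=\inf\{h(\pi,\pi'):\ \pi'\in\cP_\Phi,\ |D(\pi')-D(\pi)|>\tau\}.
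\end{align}
If $\delta_n<\Delta$ then $[L_n,U_n]\subset[D(\pi)-\tau,D(\pi)+\tau]$ with probability at least $1-\beta$. If $n<t^2/\Delta^2$ then any interval that is valid on $\cP_\Phi$ at level $1-\beta$ has this property with probability at most $\beta+t$.
\end{corollary}

Theorem \ref{thm:main} rests on the following deterministic statement.

\begin{theorem}[Blackwell Sandwich]\label{thm:sandwich}
Suppose $\pi,\pi'\in\cP_\Phi$ are $\epsilon$-close on $\cB$. Then there are $\pi_-,\pi_+\in\cP_\Phi$, with the same critic as $\pi'$, such that
\begin{align}
\pi_-\preceq\pi'\preceq\pi_+,\qquad h(\pi,\pi_\pm)\le C\omega(\epsilon),
\end{align}
where $C$ is a universal constant.
\end{theorem}

\begin{remark}
The factor $V$ in $\delta_n^2$ cannot be replaced by $V^{1-c}$ for any $c>0$, whatever interval is used. To see this, let $\Omega$ have $k$ points and let $\Phi$ contain all functions, so that $V=k$. Total variation changes by $O(\delta)$ on a Hellinger ball of radius $\delta$, but estimating it to a small constant accuracy takes on the order of $k/\log k$ samples \cite{JHW}. For particular classes and divergences the factor may be smaller.
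\end{remark}

\begin{remark}
We do not claim that \eqref{eq:interval} can be computed efficiently for a general class. For the linear classes of Section \ref{sec:thresholds}, an estimator obtained from a convex program attains the same threshold.
\end{remark}

\section{Variational Lower Bounds without a Model}\label{sec:var}

An attractive feature of \eqref{eq:RDV} is that every critic gives a lower bound, whether or not $\Phi$ contains the optimizer. The estimator of \cite{BDKRW},
\begin{align}\label{eq:RDV_est}
\widehat R^{\,n}_\alpha=\sup_{\phi\in\Phi}J_\alpha(\phi;Q_n,P_n),
\end{align}
loses this property because the samples miss rare events. We restore it by changing the weights of the samples. Let
\begin{align}
\psi(s)=\min\left\{(\sqrt s+\epsilon_n)^2,\ 1-(\sqrt{1-s}-\epsilon_n)_+^2\right\},\qquad w_0=\psi(0),\qquad w_i=\psi(\tfrac in)-\psi(\tfrac{i-1}n).
\end{align}
The weights $w_0,\dots,w_n$ are nonnegative and sum to one. Let $\Phi^\uparrow$ consist of the functions $u\circ g$, where $g\in\Phi$ and $u:\mathbb R\to\mathbb R$ is nondecreasing and takes finitely many values. For $\phi\in\Phi^\uparrow$, let $x_1\le\dots\le x_n$ be its values on the $Q$-sample and $y_1\ge\dots\ge y_n$ its values on the $P$-sample. Set $x_0=\min_\Omega\phi$ and $y_0=\max_\Omega\phi$, and define
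\begin{align}\label{eq:Lvar}
L_n^\var=\sup_{\phi\in\Phi^\uparrow}\left\{\frac1{\alpha-1}\log\sum_{i=0}^nw_ie^{(\alpha-1)x_i}-\frac1\alpha\log\sum_{i=0}^nw_ie^{\alpha y_i}\right\}.
\end{align}
When $\alpha=1$ the first term is $\sum_iw_ix_i$. The results of this section are proved in Section \ref{sec:proof_var}; we take $c_0$ large enough to serve in both Theorem \ref{thm:main} and the next theorem.

\begin{theorem}[Optimality of the Variational Lower Bound]\label{thm:var}
Let $\pi$ be any pair. With probability at least $1-\beta$, the following hold for all $\alpha>0$.
\begin{enumerate}
\item $L_n^\var\le R_\alpha(\pi)$.
\item If $h(\pi,\pi')\le\zeta$ for some $\pi'\in\cP_\Phi$, then $L_n^\var\ge R_\alpha^-\big(\pi,\cP_\all,c_0\,\omega(\epsilon_n+\zeta)\big)$.
\end{enumerate}
\end{theorem}

When $\pi\in\cP_\Phi$ the radius is $\delta_n$. Comparison with part 2 of Theorem \ref{thm:main} then shows that no method that is valid for all pairs can improve on \eqref{eq:Lvar} by more than a factor $O(V\log^2n)$ in the sample size. For $\alpha<1$ the benchmark is explicit.

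\begin{corollary}[Orders Below One]\label{cor:below}
Let $\alpha\in(0,1)$ and $\bar\alpha=\max\{\alpha,1-\alpha\}$.
\begin{enumerate}
\item There is $C_\alpha<\infty$ such that, for every pair $\pi$ and every $\delta\in(0,1]$,
\begin{align}
\left|R_\alpha^-(\pi,\cP_\all,\delta)-\min\left\{R_\alpha(\pi),\,\bar\alpha^{-1}\log\delta^{-2}\right\}\right|\le C_\alpha.
\end{align}
\item For every $\tau>0$ there is $c_{\alpha,\tau}>0$ such that, if $\pi\in\cP_\Phi$ and $\delta_n^2\le c_{\alpha,\tau}e^{-\bar\alpha R_\alpha(\pi)}$, then with probability at least $1-\beta$ the interval \eqref{eq:interval} contains $R_\alpha(\pi)$ and has length at most $\tau$.
\end{enumerate}
\end{corollary}

Thus $Ve^{\bar\alpha R_\alpha}$ samples suffice, up to logarithmic factors, even for heavy-tailed measures and unbounded likelihood ratios. The exponent involves the divergence itself, whereas in \cite{BDKRW} it involves the supremum norm of the critics.

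\section{Sample Size Thresholds in High Dimensions}\label{sec:thresholds}

We now consider divergences that grow in proportion to the dimension. The factor $V\log^2n$ is then negligible, and our results identify the exact exponential growth rate of the sample size. Fix $\alpha>0$.

\begin{assumption}\label{as:product}
$\sfq\ne\sfp$ are probability measures on $\mathcal X$ with $d\sfq=e^\ell d\sfp$, and $T:\mathcal X\to\mathbb R^k$ satisfies the following.
\begin{enumerate}
\item The functions $1,T_1,\dots,T_k$ are linearly independent modulo $\sfp$-null sets, and their span $\mathcal T$ contains $\ell$.
\item For some $\lambda>0$ we have $\int e^{s\ell+\lambda|T|}d\sfp<\infty$ at $s=0$ and at $s=\max\{\alpha,1\}$.
\end{enumerate}
\end{assumption}

For $\alpha\le1$ this holds for any two distinct members of a regular minimal exponential family, including the Gaussian and Beta families used in \cite{BDKRW}. On $\Omega=\mathcal X^m$ let
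\begin{align}
\pi=(\sfq^{\otimes m},\sfp^{\otimes m}),\qquad g(x)=\sum_{i=1}^m\ell(x_i),\qquad\Phi^\lin=\Big\{\sum_{i=1}^mf_i(x_i):f_i\in\mathcal T\Big\}.
\end{align}
The other pairs in $\cP_{\Phi^\lin}$ need not be product measures. As with the exponential family estimator of \cite{BDKRW}, only the sufficient statistics are known.

The function $\Lambda(s)=\log\int e^{s\ell}d\sfp$ is smooth and strictly convex near $[0,\max\{\alpha,1\}]$, and it vanishes at $0$ and $1$. Let $s_*\in(0,1)$ be its minimizer, so that $C_*=-\Lambda(s_*)$ is the Chernoff information. With $d\sfp_s=e^{s\ell-\Lambda(s)}d\sfp$, define
\begin{align}
\rho=R_\alpha(\sfq\|\sfp),\quad a=R_1(\sfp_\alpha\|\sfp)=\alpha\Lambda'(\alpha)-\Lambda(\alpha),\quad b=R_1(\sfp_\alpha\|\sfq)=(\alpha-1)\Lambda'(\alpha)-\Lambda(\alpha).
\end{align}
Then $R_\alpha(\pi)=m\rho$. We take $n=\lceil e^{rm}\rceil$, with $r>0$ fixed, and let $m\to\infty$.

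\begin{definition}
A sequence of models $\cP\ni\pi$ has {\bf threshold} $r_0$ if the following two properties hold.
\begin{enumerate}
\item For $r>r_0$ there are lower confidence bounds $L$ for $R_\alpha$, valid on $\cP$ at level $1-1/n$, with $L-R_\alpha(\pi)\to0$ in $\mathbb P_\pi$-probability.
\item For $r<r_0$ there is $c>0$ such that all lower confidence bounds $L$ that are valid on $\cP$ at level $1-\beta$ satisfy $\mathbb P_\pi(L\le R_\alpha(\pi)-cm)\ge1-\beta-o(1)$.
\end{enumerate}
\end{definition}

We also consider the following estimator. Let $\hat g$ minimize the logistic loss
\begin{align}\label{eq:logistic}
\int\log(1+e^{-\phi})dQ_n+\int\log(1+e^\phi)dP_n
\end{align}
over $\phi\in\Phi^\lin$. Set $\widetilde R_1=\int\hat g\,dQ_n$, and for $\alpha\neq1$ set $\widetilde R_\alpha=\log\widetilde A/(\alpha(\alpha-1))$, where
\begin{align}\label{eq:plugin}
\widetilde A=\int\frac{e^{\alpha\hat g}}{1+e^{\hat g}}\,d(Q_n+P_n)\quad(\alpha<1),\qquad\widetilde A=\int e^{(\alpha-1)\hat g}dQ_n\quad(\alpha>1).
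\end{align}
The next theorem is proved in Section \ref{sec:proof_thresholds}.

\begin{theorem}[Three Thresholds]\label{thm:thresholds}
Suppose Assumption \ref{as:product} holds. In parts 2 and 3, let $\Phi$ be any sequence of critic classes with $g\in\Phi$ and $V=e^{o(m)}$.
\begin{enumerate}
\item The model $\cP_{\Phi^\lin}$ has threshold
\begin{align}
r_\lin=C_*\quad(\alpha\le1),\qquad r_\lin=\max\{C_*,b\}\quad(\alpha>1),
\end{align}
attained by $L_n$. For $r>r_\lin$ we also have $\widetilde R_\alpha-R_\alpha(\pi)\to0$ in probability and, if $\alpha<1$, $U_n-R_\alpha(\pi)\to0$ in probability.
\item The model $\cP_\all$ has threshold
\begin{align}
r_\all=\max\{\alpha,1-\alpha\}\rho\quad(\alpha\le1),\qquad r_\all=a\quad(\alpha\ge1),
\end{align}
attained by $L_n^\var$. If $\Phi$ contains $\min\{g,\xi\}$ and $\max\{g,-\xi\}$ for all $\xi>0$, then $\cP_\Phi$ has the same threshold.
\item Let $\alpha<1$ and $r_\var=\max\{a,b\}$. If $r>r_\var$ then the estimator \eqref{eq:RDV_est} satisfies $\widehat R^{\,n}_\alpha-R_\alpha(\pi)\to0$ in probability. If $r<r_\var$ then there is $c>0$ with $\mathbb P_\pi(\widehat R^{\,n}_\alpha\ge R_\alpha(\pi)+cm)\to1$.
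\end{enumerate}
\end{theorem}

As functions of $\alpha\in(0,1)$, $a$ is strictly increasing, $b$ is strictly decreasing, and both equal $C_*$ at $s_*$. Moreover $(1-\alpha)a+\alpha b=\alpha(1-\alpha)\rho$. Therefore $r_\lin\le r_\var<r_\all$ for $\alpha<1$, which has the following consequences.
\begin{enumerate}
\item The threshold $r_\var$ rises to the two KL-divergences as $\alpha\to0,1$. This is a quantitative form of the deterioration observed in \cite{BDKRW}.
\item For exponential families the deterioration is due to the estimator. Unless $\alpha=s_*$, \eqref{eq:RDV_est} needs exponentially more samples than logistic regression.
\item For classes that can clip the critic, such as ReLU networks, the difficulty lies in the problem. When $r_\var<r<r_\all$, \eqref{eq:RDV_est} is accurate at $\pi$, but no valid procedure can confirm its value.
\end{enumerate}

\subsection{Example: Shifted Gaussians}

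Let $\sfq=N(\theta,1)$, $\sfp=N(0,1)$ and $T(x)=x$, so that $\Phi^\lin$ consists of the affine functions. Here $\Lambda(s)=s(s-1)\theta^2/2$, and $R_\alpha(\pi)=R\equiv m\theta^2/2$ for every $\alpha$. ReLU networks with two hidden units can represent $g$ and its clippings. Theorem \ref{thm:thresholds} gives the following critical values of $\log n$.

\begin{center}
\begin{tabular}{l|ccc}
 & $0<\alpha<1$ & $\alpha=1$ & $\alpha>1$\\ \hline
Affine critics & $R/4$ & $R/4$ & $\max\{1/4,(\alpha-1)^2\}R$\\
ReLU critics, or no model & $\max\{\alpha,1-\alpha\}R$ & $R$ & $\alpha^2R$\\
The estimator \eqref{eq:RDV_est} & $\max\{\alpha,1-\alpha\}^2R$ & &
\end{tabular}
\end{center}

In particular, knowing that the log-likelihood ratio is affine allows one to certify a KL-divergence of nearly $4\log n$, with no further knowledge of the two measures.

\section{Proofs}\label{sec:proofs}

The letter $C$ denotes universal constants. We use that $\omega$ is increasing and that $\omega(t\epsilon)\le t\omega(\epsilon)$ for $t\ge1$.

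\subsection{Comparison of Measures on the Line}

Two measures that are close on intervals may be mutually singular. The next two lemmas show that a small Hellinger perturbation of one can nevertheless dominate the other.

\begin{lemma}[Stochastic Order]\label{lem:stoch}
Let $\nu,\nu'$ be measures on $\mathbb R$, of mass at most $2$, that are $\epsilon$-close on half-lines and on $\mathbb R$. Then there are $\nu^\uparrow,\nu^\downarrow\ll\nu+\nu'$, with the same mass as $\nu'$ and within Hellinger distance $C\omega(\epsilon)$ of $\nu$, such that
\begin{align}
\nu^\downarrow((t,\infty))\le\nu'((t,\infty))\le\nu^\uparrow((t,\infty))\quad\text{for all }t.
\end{align}
\end{lemma}

\begin{proof}
By reflection it suffices to construct $\nu^\uparrow$. If $\epsilon\ge1$ we can take $\nu'$, so let $\epsilon<1$. Write $v,v'$ for the two masses and $S(t),S'(t)$ for the measures of $(t,\infty)$. Closeness on $(t,\infty)$ and on its complement gives $S'(t)\le\Psi(S(t))$, where
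\begin{align}
\Psi(s)=\min\left\{(\sqrt s+\epsilon)^2,\ v'-(\sqrt{v-s}-\epsilon)_+^2\right\},\qquad0\le s\le v.
\end{align}
Closeness on $\mathbb R$ gives $\Psi(v)=v'$ and $0\le\Psi(0)\le\min\{\epsilon^2,v'\}$. The function $\Psi$ is nondecreasing and absolutely continuous. Almost everywhere, its derivative $\dot\Psi$ equals either $1+\epsilon/\sqrt s$ or $(1-\epsilon/\sqrt{v-s})_+$. Therefore
\begin{align}\label{eq:distortion}
\int_0^v\big(\dot\Psi^{1/2}-1\big)^2ds\le\int_0^2\left(\min\Big\{\frac\epsilon{\sqrt s},\frac{\epsilon^2}s\Big\}+\min\Big\{1,\frac{\epsilon^2}s\Big\}\right)ds=\epsilon^2\big(3+2\log(2/\epsilon^2)\big).
\end{align}
The quantile map $s\mapsto\inf\{t:S(t)\le s\}$ sends Lebesgue measure on $(0,v)$ to $\nu$. It sends $\dot\Psi(s)ds$ to a measure $\nu_1\ll\nu$ with tail function $\Psi(S(t))-\Psi(0)$. By \eqref{eq:distortion}, $H(\nu,\nu_1)\le C\omega(\epsilon)$.

Let $\nu_2\le\nu'$ be the measure with tail function $\min\{S'(t),\Psi(0)\}$, and put $\nu^\uparrow=\nu_1+\nu_2$. This measure has mass $v'$ and satisfies $H(\nu_1,\nu^\uparrow)\le\epsilon$. If $S'(t)\le\Psi(0)$, then $\nu_2$ alone has tail $S'(t)$ at $t$. Otherwise $\nu^\uparrow$ has tail $\Psi(S(t))\ge S'(t)$.
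\end{proof}

\begin{lemma}[Convex Order]\label{lem:convex}
Let $\nu,\nu'$ be measures on $[0,1]$, of mass $2$, that are $\epsilon$-close on all intervals. Then there are $\nu_\pm\ll\nu+\nu'$ with $H(\nu,\nu_\pm)\le C\omega(\epsilon)$ such that
\begin{align}
\int\chi\,d\nu_-\le\int\chi\,d\nu'\le\int\chi\,d\nu_+\quad\text{for all continuous convex }\chi.
\end{align}
\end{lemma}

\begin{proof}
We push mass away from a central interval, and choose its position so that the mean is correct. Using the quantiles of $\nu$, partition $[0,1]$ into consecutive intervals $I_1,\dots,I_N$, $N\ge2$, each of which is either a single point or has $\nu(I_j)\le\epsilon^2$. In the second case $\nu'(I_j)\le4\epsilon^2$. Hence $H(\nu|_{I_j},\nu'|_{I_j})\le3\epsilon$ in both cases.

For each $j$, Lemma \ref{lem:stoch} applies to the restrictions of $\nu,\nu'$ to the left of $I_j$, and to their restrictions to the right of $I_j$. Let $\sigma_j$ be the sum of the measure $\nu^\downarrow$ obtained on the left, the measure $\nu'|_{I_j}$, and the measure $\nu^\uparrow$ obtained on the right. By absolute continuity each piece is concentrated on its own interval, where it has the same mass as $\nu'$. Thus $H(\nu,\sigma_j)\le C\omega(\epsilon)$, and
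\begin{align}
G_j(t)=\sigma_j((t,1])-\nu'((t,1])
\end{align}
is nonpositive to the left of $I_j$, zero on $I_j$, and nonnegative to the right of $I_j$.

In particular $\int_0^1G_1dt\ge0\ge\int_0^1G_Ndt$. So there are $j<N$ and $\lambda\in[0,1]$ for which $G=\lambda G_j+(1-\lambda)G_{j+1}$ has integral zero. Let $\nu_+=\lambda\sigma_j+(1-\lambda)\sigma_{j+1}$. Convexity of $H^2$ gives $H(\nu,\nu_+)\le C\omega(\epsilon)$.

We have $G\le0$ on $I_1\cup\dots\cup I_j$ and $G\ge0$ on the remaining intervals, so the cut criterion of Karlin and Novikoff \cite{KN} applies. Explicitly, if $t_0$ is the common endpoint of $I_j$ and $I_{j+1}$ and $\chi$ is smooth and convex, then
\begin{align}
\int\chi\,d(\nu_+-\nu')=\int_0^1\dot\chi(t)G(t)dt=\int_0^1\big(\dot\chi(t)-\dot\chi(t_0)\big)G(t)dt\ge0.
\end{align}
Uniform approximation extends this to all continuous convex $\chi$. To construct $\nu_-$, use $\nu^\uparrow$ on the left and $\nu^\downarrow$ on the right, which reverses all of the signs.
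\end{proof}

\subsection{Proof of Instance Optimality}\label{sec:proof_main}

To prove Theorem \ref{thm:sandwich} we first change the critic of $\pi$ while keeping $\mu$ fixed, and then change $\mu$. Let $g,g'$ be the critics of $\pi,\pi'$, and use the versions $\eta=e^g/(1+e^g)$ and $\eta'=e^{g'}/(1+e^{g'})$, which are defined on all of $\Omega$. If the pairs are $\epsilon$-close on $\cB$, then $\mu$ and $\mu'$ are $\sqrt2\epsilon$-close on $\cB$ by the triangle inequality in $\mathbb R^2$.

\begin{lemma}[Change of Critic]\label{lem:critic}
Under the hypotheses of Theorem \ref{thm:sandwich}, the pair of finite measures $\tilde\pi=(\tilde Q,\tilde P)=(\eta'\mu,(1-\eta')\mu)$ satisfies $h(\pi,\tilde\pi)\le C\omega(\epsilon)$.
\end{lemma}

\begin{proof}
Fix $t\in(0,1]$, and let $B$ be either $\{g\le0,\ g'-g>t\}$ or $\{g\le0,\ g-g'>t\}$. We have
\begin{align}
\tilde Q(B)=\int_0^1\mu(B\cap\{\eta'>s\})ds,\qquad Q'(B)=\int_0^1\mu'(B\cap\{\eta'>s\})ds.
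\end{align}
The sets in these integrals belong to $\cB$. The triangle inequality in $L^2(ds)$ therefore gives $|\tilde Q(B)^{1/2}-Q'(B)^{1/2}|\le\sqrt2\epsilon$, and so $|\tilde Q(B)^{1/2}-Q(B)^{1/2}|\le3\epsilon$.

The increasing function $\log(e^x/(1+e^x))$ has derivative at least $1/4$ on $(-\infty,1]$. Hence $\eta'\ge e^{t/4}\eta$ on the first choice of $B$, and $\eta\ge e^{t/4}\eta'$ on the second. In either case one of $\tilde Q(B)^{1/2}$, $Q(B)^{1/2}$ is at least $e^{t/8}$ times the other. Both are therefore at most $3\epsilon/(1-e^{-t/8})\le27\epsilon/t$, which gives
\begin{align}\label{eq:weak}
(Q+\tilde Q)(g\le0,\ |g-g'|>t)\le\min\{3,C\epsilon^2/t^2\}.
\end{align}

Next, we have the pointwise bound
\begin{align}\label{eq:pointwise}
\big(\sqrt\eta-\sqrt{\eta'}\big)^2+\big(\sqrt{1-\eta}-\sqrt{1-\eta'}\big)^2\le2(\eta+\eta')\min\{1,(g-g')^2\}.
\end{align}
Indeed, the left side is at most $2|\eta-\eta'|$, and the curve $g\mapsto(\sqrt\eta,\sqrt{1-\eta})$ has speed $\frac12\sqrt{\eta(1-\eta)}$. By \eqref{eq:weak} and \eqref{eq:pointwise}, the contribution of $\{g\le0\}$ to $h(\pi,\tilde\pi)^2$ is at most
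\begin{align}
2\int_0^12t\min\{3,C\epsilon^2/t^2\}dt\le C\omega(\epsilon)^2.
\end{align}
The set $\{g>0\}$ is handled by exchanging $Q$ and $P$, which changes the signs of the critics.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sandwich}]
Let $\nu$ and $\nu'$ be the images of $\mu$ and $\mu'$ under the same map, $\eta'$. They are $\sqrt2\epsilon$-close on intervals, so Lemma \ref{lem:convex} provides $\nu_\pm$. Since $\nu_\pm\ll\nu+\nu'$, the Lebesgue decomposition takes the form $\nu_\pm=u_\pm\nu+v_\pm\nu'$, where $u_\pm,v_\pm\ge0$ and $v_\pm=0$ $\nu$-almost everywhere. Define
\begin{align}
\mu_\pm=u_\pm(\eta')\mu+v_\pm(\eta')\mu',\qquad\pi_\pm=\big(\eta'\mu_\pm,(1-\eta')\mu_\pm\big).
\end{align}
The image of $\mu_\pm$ under $\eta'$ is $\nu_\pm$. Lemma \ref{lem:convex} with affine $\chi$ shows that both components of $\pi_\pm$ are probability measures. Thus $\pi_\pm\in\cP_\Phi$, with critic $g'$. The same lemma with general $\chi$ gives $\pi_-\preceq\pi'\preceq\pi_+$. Finally, $v_\pm(\eta')\mu'$ is singular with respect to $\mu$, and so
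\begin{align}
h(\tilde\pi,\pi_\pm)^2=H(\mu,\mu_\pm)^2=\int(\sqrt{u_\pm}-1)^2d\nu+\int v_\pm d\nu'=H(\nu,\nu_\pm)^2\le C\omega(\epsilon)^2.
\end{align}
Lemma \ref{lem:critic} and the triangle inequality complete the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
1) On the event $\mathcal E_n$ of \eqref{eq:event} we have $\pi\in\mathcal C_n$, which gives the two inner inequalities in \eqref{eq:main}. Every $\pi'\in\mathcal C_n$ is then $2\epsilon_n$-close to $\pi$ on $\cB$. Theorem \ref{thm:sandwich} gives $\pi_\pm\in\cP_\Phi$, within distance $\delta_n$ of $\pi$, such that $D(\pi_-)\le D(\pi')\le D(\pi_+)$ for all $D$. This proves the two outer inequalities.

2) Let $\pi'\in\cP$ with $h(\pi,\pi')\le t/\sqrt n$. Since $H^2$ is subadditive over products of probability measures, the laws of the data under $\pi$ and $\pi'$ are within $t$ in total variation. Hence $\mathbb P_\pi(L\le D(\pi'))\ge1-\beta-t$. Now let $D(\pi')$ decrease to its infimum. The argument for $U$ is the same.
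\end{proof}

\subsection{Proofs for the Variational Lower Bound}\label{sec:proof_var}

\begin{proof}[Proof of Theorem \ref{thm:var}]
We work on $\mathcal E_n$. For every $c\ne0$ the quantity $c^{-1}\log\int e^{cx}\nu(dx)$ is nondecreasing in $\nu$ for the stochastic order, and so is the mean.

1) Let $u$ be a value of $\phi\in\Phi^\uparrow$. The measure $\sum_iw_i\delta_{y_i}$ gives mass $\psi(P_n(\phi\ge u))$ to $[u,\infty)$. This is at least $P(\phi\ge u)$, because $\{\phi\ge u\}$ and its complement belong to $\cB$. So this measure stochastically dominates the law of $\phi$ under $P$. Similarly, $\sum_iw_i\delta_{x_i}$ is dominated by the law of $\phi$ under $Q$. The objective in \eqref{eq:Lvar} is therefore at most $J_\alpha(\phi;\pi)\le R_\alpha(\pi)$.

2) Let $\epsilon=\epsilon_n+\zeta$. By \eqref{eq:sqrt}, $\pi_n$ is $\epsilon$-close to $\pi'$ on $\cB$. It suffices to find a pair $\pi^\circ$ with $h(\pi',\pi^\circ)\le C\omega(\epsilon)$ and $L_n^\var\ge R_\alpha(\pi^\circ)$. To lighten the notation we rename $\pi'$ as $\pi$, and let $g$ be its critic.

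\emph{Discretization.} Partition $\mathbb R$ into finitely many consecutive intervals, on each of which $\arcsin\sqrt\eta$ varies by at most $\epsilon$ as a function of $g$. Merge any interval whose preimage under $g$ is $\mu$-null with a neighbor. Call the resulting preimages $E_1,\dots,E_N$, and let $q_j=Q(E_j)$, $p_j=P(E_j)$ and $\eta_j=q_j/(q_j+p_j)$. The sequence $\eta_j$ is nondecreasing and lies in $(0,1)$. We identify a vector $(z_j)$ with the measure $\sum_jz_j\mu(\cdot|E_j)$. This preserves Hellinger distances and R\'enyi divergences, and $h(\pi,(q,p))\le\sqrt2\epsilon$.

Define probability vectors $\underline q$ and $\overline p$ by
\begin{align}
\sum_{i\le j}\underline q_i=\psi\big(Q_n(E_1\cup\dots\cup E_j)\big),\qquad\sum_{i\ge j}\overline p_i=\psi\big(P_n(E_j\cup\dots\cup E_N)\big).
\end{align}
For a nondecreasing vector $u$, the objective in \eqref{eq:Lvar} at $\phi=\sum_ju_j1_{E_j}$ is $J_\alpha(u;\underline q,\overline p)$. We have $|\sqrt{\psi(s)}-\sqrt s|\le\epsilon_n$ and $|\sqrt{1-\psi(s)}-\sqrt{1-s}|\le\epsilon_n$. Hence $\underline q$ and $\overline p$ are $2\epsilon$-close to $q$ and $p$ on half-lines. Lemma \ref{lem:stoch} gives probability vectors $q^-$ and $p^+$, stochastically below $\underline q$ and above $\overline p$ respectively, such that
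\begin{align}\label{eq:shifted}
h\big((q,p),(q^-,p^+)\big)\le C\omega(\epsilon),\qquad L_n^\var\ge J_\alpha(u;q^-,p^+)\quad\text{for all nondecreasing }u.
\end{align}

\emph{Restoring monotonicity.} The optimal critic for $(q^-,p^+)$ need not be monotone. Let $\lambda=q^-+p^+$, and let $\eta^\circ$ be the isotonic least squares regression of $q^-/\lambda$ with weights $\lambda$. Extend it to the indices with $\lambda_j=0$ by copying a neighboring value. Put $q^\circ=\lambda\eta^\circ$, $p^\circ=\lambda(1-\eta^\circ)$ and $\pi^\circ=(q^\circ,p^\circ)$. The optimality conditions for isotonic regression \cite[Section 1.3]{RWD} state that, on each level set $I$ of $\eta^\circ$,
\begin{align}\label{eq:isotonic}
\sum_{j\in I}(q^-_j-q^\circ_j)z_j\le0\quad\text{for every nondecreasing }z,\text{ with equality for constant }z.
\end{align}
Thus $\pi^\circ$ and $(q^-,p^+)$ give the same masses to each level set. Since $q^-_1,p^+_N\ge\psi(0)>0$, it follows that $0<\eta^\circ<1$. The vector $u=\log(\eta^\circ/(1-\eta^\circ))$ is nondecreasing, is constant on level sets, and is the optimal critic for $\pi^\circ$. Hence \eqref{eq:shifted} gives
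\begin{align}
L_n^\var\ge J_\alpha(u;q^-,p^+)=J_\alpha(u;q^\circ,p^\circ)=R_\alpha(\pi^\circ).
\end{align}

\emph{The distance to $\pi^\circ$.} Let $\tilde q_j=\lambda_j\eta_j$ and $\tilde p_j=\lambda_j(1-\eta_j)$. Then $h((\tilde q,\tilde p),(q,p))=H(\lambda,q+p)\le C\omega(\epsilon)$, and so $\gamma\equiv H(\tilde q,q^-)\le C\omega(\epsilon)$. As in the theory of $\rho$-estimators \cite{BBS}, we use a bounded substitute for a log-likelihood ratio,
\begin{align}
z_j=\frac{\eta_j-\eta^\circ_j}{\eta_j+\eta^\circ_j}\in[-1,1],\qquad\Gamma\equiv\sum_j(\tilde q_j-q^\circ_j)z_j=\sum_j(\tilde q_j+q^\circ_j)z_j^2\ge H(\tilde q,q^\circ)^2.
\end{align}
The vector $z$ is nondecreasing on each level set of $\eta^\circ$. Write $e_j=|\tilde q_j^{1/2}-(q_j^-)^{1/2}|$. By \eqref{eq:isotonic} and the Cauchy-Schwarz inequality,
\begin{align}
\Gamma\le\sum_j(\tilde q_j-q^-_j)z_j\le\sum_je_j\big(2\tilde q_j^{1/2}+e_j\big)|z_j|\le2\gamma\sqrt\Gamma+\gamma^2.
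\end{align}
Therefore $H(\tilde q,q^\circ)\le(1+\sqrt2)\gamma$. The same argument, with $1-\eta$ in place of $\eta$ and the order of the indices reversed, bounds $H(\tilde p,p^\circ)$. The triangle inequality now gives $h(\pi,\pi^\circ)\le C\omega(\epsilon)$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:below}]
Let $\kappa=1-\bar\alpha$, so that $A(\pi)=e^{-\kappa\bar\alpha R_\alpha(\pi)}$. Suppose $h(\pi,\pi')\le\delta$ and $\lambda\in(0,1]$. Densities with respect to a common dominating measure satisfy $q'\le(1+\lambda)q+(2/\lambda)(\sqrt{q'}-\sqrt q)^2$, and similarly for $p'$. Raise these two bounds to the powers $\alpha$ and $1-\alpha$, use subadditivity of these powers, and multiply. H\"older's inequality then gives, with $s=2\delta^2/\lambda$,
\begin{align*}
A(\pi')\le(1+\lambda)A(\pi)+2s^\alpha+2s^{1-\alpha}+s.
\end{align*}
Since also $A(\pi')\le1$, we obtain
\begin{align}\label{eq:A_cont}
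A(\pi')\le(1+\lambda)A(\pi)+5(2\delta^2/\lambda)^\kappa.
\end{align}
If $\delta^2\le(\lambda/2)(\lambda A(\pi)/5)^{1/\kappa}$, then \eqref{eq:A_cont} and its version with $\pi,\pi'$ exchanged give $\frac{1-\lambda}{1+\lambda}\le A(\pi')/A(\pi)\le1+2\lambda$. Taking $\lambda$ small and using Theorem \ref{thm:main} proves part 2.

With $\lambda=1$, \eqref{eq:A_cont} gives $A(\pi')\le12\max\{A(\pi),\delta^{2\kappa}\}$, which is the lower bound in part 1. For the upper bound we have $R_\alpha^-\le R_\alpha(\pi)$, and by symmetry we may assume $\alpha\ge1/2$. For $\xi>0$ define the \emph{clipped pair}
\begin{align}\label{eq:clip}
\pi^\xi=(Q,P^\xi),\qquad p^\xi=Z^{-1}\max\{p,e^{-\xi}q\},
\end{align}
where $Z$ is the normalizing constant. Then $1\le Z\le1+e^{-\xi}$ and $h(\pi,\pi^\xi)^2\le2(Z-1)$. Since $q\le2e^\xi p^\xi$,
\begin{align}\label{eq:clip_bound}
R_\alpha(\pi^\xi)\le(\xi+\log2)/\alpha\qquad\text{for }0<\alpha\le1.
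\end{align}
Choosing $e^{-\xi}=\delta^2/2$ completes the proof.
\end{proof}

\subsection{Proof of the Thresholds}\label{sec:proof_thresholds}

In this subsection $c,K>0$ denote constants that do not depend on $m$, and $m$ is large. The constant $\gamma>0$ is chosen small in terms of the gap between $r$ and the threshold in question. Write $A=A(\pi)=e^{m\Lambda(\alpha)}$, $M=\sfp_\alpha^{\otimes m}$ and $M_*=\sfp_{s_*}^{\otimes m}$, so that
\begin{align}
A\,dM=e^{\alpha g}dP=e^{(\alpha-1)g}dQ,\qquad e^{-C_*m}dM_*=e^{s_*g}dP.
\end{align}
Let $W(x)=\sum_i(1+|T(x_i)|)$ and $E=\{|g-m\Lambda'(\alpha)|\le\gamma m,\ W\le m^2\}$. Chernoff bounds give
\begin{align}\label{eq:chernoff}
M(E^c)\le e^{-cm},\qquad\mu(W>m^2)\le e^{-cm^2},\qquad\max\{P(g>0),Q(g\le0)\}\le e^{-C_*m}.
\end{align}
On $E$ we have
\begin{align}\label{eq:onE}
dM/dP=e^{(a+O(\gamma))m},\qquad dM/dQ=e^{(b+O(\gamma))m}.
\end{align}
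When $\alpha>1$ we also use the level $\xi_0=m(\Lambda'(\alpha)-\gamma)>0$. For small $\sigma>0$ it satisfies
\begin{align}\label{eq:truncate}
Q(g>\xi_0)\le Ae^{-(\alpha-1)\xi_0},\qquad\int e^{(\alpha-1)\min\{g,\xi_0\}}dQ\le e^{\sigma\xi_0+m\Lambda(\alpha-\sigma)}\le Ae^{-cm}.
\end{align}

We need two lemmas. The first is a product measure version of the result of \cite{CD}.

\begin{lemma}\label{lem:IS}
Let $Z_P=\int(dM/dP)dP_n$. If $r>a$ then $Z_P\to1$ in probability. If $r<a$ then $Z_P\le e^{-cm}$ with probability tending to one. The same holds for $Z_Q=\int(dM/dQ)dQ_n$, with $b$ in place of $a$.
\end{lemma}

\begin{proof}
The contribution of $E^c$ to $Z_P$ has mean $M(E^c)$, so by Markov's inequality it is exponentially small with probability tending to one. If $r>a$, the contribution of $E$ has mean $M(E)\to1$ and variance at most $e^{(a+O(\gamma))m}/n\to0$, by \eqref{eq:onE}. If $r<a$, then \eqref{eq:onE} gives $nP(E)\to0$, so with probability tending to one no sample falls in $E$. The proof for $Z_Q$ is the same.
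\end{proof}

The second lemma shows that a linear critic is determined by its values where $Q$ and $P$ overlap. Define the overlap measure $\Pi=\eta(1-\eta)\mu=\eta P=(1-\eta)Q$, and let $\|\cdot\|$ be the norm of $L^2(M_*)$.

\begin{lemma}\label{lem:overlap}
We have $\Pi\le e^{-C_*m}M_*$. Every $f\in\Phi^\lin$ satisfies $|f|\le K\|f\|W$, $\int f^4dM_*\le K\|f\|^4$, and
\begin{align}\label{eq:overlap}
\int\min\{1,f^2\}d\Pi\ge\lambda_m\min\{1,\|f\|^2\},\qquad\lambda_m\equiv e^{-C_*m-K\sqrt m}.
\end{align}
\end{lemma}

\begin{proof}
Since $\frac12\min\{1,e^g\}\le\eta\le\min\{1,e^g\}$, we have
\begin{align}\label{eq:Pi}
\tfrac12e^{-|g|}e^{-C_*m}M_*\le\Pi\le e^{-C_*m}M_*.
\end{align}
Write $f=f_0+\sum_if_i(x_i)$, where $f_0$ is constant and the $f_i\in\mathcal T$ are centered under $\sfp_{s_*}$. Then $\|f\|^2=f_0^2+\sum_i\|f_i\|^2$. All norms on $\mathcal T$ are equivalent. This gives the pointwise bound and, by independence, the fourth moment bound. The Paley-Zygmund inequality now gives $M_*(|f|\ge\|f\|/2)\ge2c$. Under $M_*$ the function $g$ has mean $m\Lambda'(s_*)=0$ and variance $O(m)$, so $M_*(|g|>K\sqrt m)\le c$ for large $K$. Restricting the integral to $\{|f|\ge\|f\|/2,\ |g|\le K\sqrt m\}$, using \eqref{eq:Pi}, and enlarging $K$ proves \eqref{eq:overlap}.
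\end{proof}

Take $\beta=1/n$ in our procedures, so that $\delta_n^2=e^{-rm+o(m)}$. By Theorems \ref{thm:main} and \ref{thm:var}, two facts suffice to identify a threshold. Above it, we must show that $R_\alpha(\pi')\ge R_\alpha(\pi)-o(1)$, uniformly over the pairs $\pi'$ in the model with $h(\pi,\pi')\le\delta_n$. Below it, we must find $\pi'$ in the model with $h(\pi,\pi')^2=o(1/n)$ and $R_\alpha(\pi')\le R_\alpha(\pi)-cm$.

\begin{proof}[Proof of Theorem \ref{thm:thresholds}, part 1]
\emph{Above the threshold.} Let $\pi'$ have critic $g'=g+f$, with $f\in\Phi^\lin$, and let $h(\pi,\pi')\le\delta_n$. In terms of densities, $(\sqrt{q'},\sqrt{p'})$ lies on the line spanned by $(e^{g'/2},1)$. The squared distance from $(\sqrt q,\sqrt p)$ to this line is
\begin{align}
\frac{q(1-e^{f/2})^2}{1+e^{g+f}}\ge\frac q{1+e^g}\cdot\frac{(1-e^{f/2})^2}{1+e^f}\ge c\,q(1-\eta)\min\{1,f^2\}.
\end{align}
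Integrate this and use \eqref{eq:overlap} together with $r>C_*$. We find that $\|f\|$ is exponentially small, and hence $|f|\le e^{-cm}W$. There are now three cases.

1) $\alpha<1$: Let $F(x)=e^{\alpha x}/(1+e^x)\le1$. Then $A(\pi')=\int F(g')d\mu'$ and $F(g)d\mu=A\,dM$. The function $\log F$ is $1$-Lipschitz, and $\int e^{|f|}dM\le(1+O(e^{-cm}))^m\to1$. Therefore $\int F(g')d\mu=(1+o(1))A$. Since $A\ge e^{-C_*m}$ we have $\delta_n^2=o(A)$, and \eqref{eq:sqrt} gives $A(\pi')=(1+o(1))A$. This proves the claims for both $L_n$ and $U_n$.

2) $\alpha=1$: Here $M=Q$, and on $E$ we have $|f|=o(1)$ and $|g|\le Km$. Thus $\int_Eg'dQ'=\int_Eg\,dQ+o(1)=R_1(\pi)+o(1)$, where the last step uses \eqref{eq:chernoff} and the Cauchy-Schwarz inequality. By the log-sum inequality, $\int_{E^c}g'dQ'\ge Q'(E^c)\log Q'(E^c)$, which tends to zero.

3) $\alpha>1$: Since $r>b$, \eqref{eq:sqrt} and \eqref{eq:onE} give
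\begin{align}\label{eq:Qprime}
\int_Ee^{(\alpha-1)g}dQ'=(1+o(1))A.
\end{align}
As $|f|=o(1)$ on $E$, it follows that $A(\pi')=\int e^{(\alpha-1)g'}dQ'\ge(1-o(1))A$.

\emph{Below the threshold.} Suppose first that $r<C_*-\gamma$. For $z=\pm\gamma m$, let $\pi'$ be obtained by normalizing the measures $e^{z1_{g\le0}}Q$ and $e^{-z1_{g>0}}P$. By \eqref{eq:chernoff}, these differ from $Q$ and $P$ by at most $e^{-(C_*-\gamma)m}$ in $L^1$. Hence $h(\pi,\pi')^2=o(1/n)$. The critic of $\pi'$ is $g$ plus a constant of the form $z+o(1)$, so $\pi'\in\cP_{\Phi^\lin}$. For $\alpha\ne1$,
\begin{align}
A(\pi')=(1+o(1))A\left[e^{(\alpha-1)z}M(g>0)+e^{\alpha z}M(g\le0)\right].
\end{align}
If $\alpha<1$, one of the two signs makes the bracket exponentially large. If $\alpha>1$, the choice $z=-\gamma m$ makes it exponentially small. If $\alpha=1$ and $z=-\gamma m$, then $\int g\,dQ'=\int g\,dQ+o(1)$ by \eqref{eq:chernoff} and the Cauchy-Schwarz inequality, so $R_1(\pi')=R_1(\pi)-\gamma m+o(1)$. In every case $R_\alpha(\pi')\le R_\alpha(\pi)-cm$.

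Suppose next that $\alpha>1$ and $r<b$. Let $\pi'$ be obtained by conditioning both measures on $\{g\le\xi_0\}$, which changes the critic by a constant. By \eqref{eq:truncate} we have $P(g>\xi_0)\le Q(g>\xi_0)\le e^{-(b-(\alpha-1)\gamma)m}=o(1/n)$ and $A(\pi')\le2Ae^{-cm}$, as required.

\emph{Logistic regression.} Let $r>r_\lin$. Use coordinates on $\Phi^\lin$ given by a vector $\mathbf e$ of $km+1$ functions that are orthonormal in $L^2(M_*)$. At $g$, the gradient and Hessian of \eqref{eq:logistic} are
\begin{align}
\int\eta\,\mathbf e\,dP_n-\int(1-\eta)\mathbf e\,dQ_n\qquad\text{and}\qquad\int\eta(1-\eta)\mathbf e\mathbf e^\top d(Q_n+P_n).
\end{align}
We apply Lemma \ref{lem:overlap}. The gradient has mean zero and mean square norm at most $n^{-1}\int|\mathbf e|^2d\Pi\le Kme^{-C_*m}/n$. The Hessian has mean $\int\mathbf e\mathbf e^\top d\Pi\ge\lambda_mI$, and its mean square deviation in Frobenius norm is at most $n^{-1}\int|\mathbf e|^4d\Pi\le Km^2e^{-C_*m}/n=o(\lambda_m^2)$.

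Let $\tau=e^{-(r-C_*)m/5}$. With probability tending to one, the gradient has norm at most $\lambda_m\tau^2$, the Hessian is at least $\lambda_mI/2$, and $W\le m^2$ at all sample points. On this event, $\|f\|\le\tau$ implies $|f|\le Km^2\tau\le1$ at all sample points. As $\log(\eta(1-\eta))$ is $1$-Lipschitz in the critic, the Hessian at $g+f$ is then at least $\lambda_mI/6$. Taylor's formula shows that the loss on the sphere $\|f\|=\tau$ exceeds the loss at $g$. By convexity, $\hat g$ exists and $\|\hat g-g\|\le\tau$.

It follows that $\hat g-g\to0$ uniformly over the sample points, so we may replace $\hat g$ by $g$ in $\widetilde R_\alpha$. For $\alpha<1$, the quantity in \eqref{eq:plugin} then has mean $A$ and variance at most $A/n=o(A^2)$. For $\alpha=1$, the estimator is unbiased with variance $O(m/n)$. For $\alpha>1$, we have $\widetilde A=AZ_Q$ and Lemma \ref{lem:IS} applies.
\end{proof}

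\begin{proof}[Proof of Theorem \ref{thm:thresholds}, part 2]
\emph{Above the threshold.} Let $\pi'$ be any pair with $h(\pi,\pi')\le\delta_n$.

1) $\alpha<1$: Since $r>\bar\alpha\rho$, \eqref{eq:A_cont} with $\lambda=1/m$ gives $A(\pi')\le(1+o(1))A$.

2) $\alpha=1$: Here $a=\rho$. Let $\phi$ be $g$ clipped to $[-m,(a+\gamma)m]$. Then $\int e^\phi dP\le1+e^{-m}$, and \eqref{eq:sqrt} with $r>a+\gamma$ gives $\int e^\phi dP'\le1+o(1)$. Also $\int\phi\,dQ'=\int\phi\,dQ+o(1)=R_1(\pi)+o(1)$, by \eqref{eq:chernoff}. Hence $R_1(\pi')\ge J_1(\phi;\pi')\ge R_1(\pi)-o(1)$.

3) $\alpha>1$: We have $r>a>b$. So \eqref{eq:Qprime} holds, and for the same reason $\int_Ee^{\alpha g}dP'=(1+o(1))A$. Apply \eqref{eq:RDV} to $\pi'$ with the critic $g1_E-t1_{E^c}$ and let $t\to\infty$. This gives $R_\alpha(\pi')\ge R_\alpha(\pi)-o(1)$.

\emph{Below the threshold.} We use the clipped pair \eqref{eq:clip}. Its critic is $\min\{g,\xi\}+\log Z$, so it belongs to $\cP_\Phi$ whenever $\Phi$ contains the clippings of $g$. It satisfies $h(\pi,\pi^\xi)^2\le2e^{-\xi}Q(g>\xi)$.

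For $1/2\le\alpha\le1$, take $\xi=r'm$ with $r<r'<\alpha\rho$. Then $h(\pi,\pi^\xi)^2=o(1/n)$, and \eqref{eq:clip_bound} gives $R_\alpha(\pi^\xi)\le R_\alpha(\pi)-cm$. For $\alpha<1/2$, exchange $Q$ and $P$, which clips $g$ from below. For $\alpha>1$, take $\xi=\xi_0$. Then \eqref{eq:truncate} gives $h(\pi,\pi^\xi)^2\le2e^{-(a-\alpha\gamma)m}=o(1/n)$ and $A(\pi^\xi)\le2^{\alpha-1}Ae^{-cm}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:thresholds}, part 3]
Evaluating the objective at $g$ gives
\begin{align}\label{eq:at_g}
\widehat R^{\,n}_\alpha\ge R_\alpha(\pi)-\frac{\log Z_Q}{1-\alpha}-\frac{\log Z_P}\alpha.
\end{align}
Let $r<r_\var$. With probability tending to one, one of $Z_P,Z_Q$ is at most $e^{-cm}$ by Lemma \ref{lem:IS}, and both are at most $m$ by Markov's inequality. This proves the second claim.

Now let $r>r_\var$. By Lemma \ref{lem:IS}, the last two terms of \eqref{eq:at_g} tend to zero in probability. It remains to bound the objective from above, uniformly over $\Phi$. Let $s=m^2\epsilon_n^2=e^{-rm+o(m)}$. On $\mathcal E_n$ we have
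\begin{align}\label{eq:lower_tail}
P_n(B)\ge(1-1/m)^2(P(B)-s)_+\qquad\text{for all }B\in\cB.
\end{align}
Given $\phi\in\Phi$, remove from $P$ the mass $s$ on which $\phi$ is largest. That is, choose $w:\Omega\to[0,1]$ such that $\int(1-w)dP=s$ and $\int_{\phi>t}w\,dP=(P(\phi>t)-s)_+$ for all $t$. Integrating \eqref{eq:lower_tail} over the level sets of $e^{\alpha\phi}$ gives
\begin{align}
\int e^{\alpha\phi}dP_n\ge(1-1/m)^2\int we^{\alpha\phi}dP.
\end{align}
In the same way there is $v:\Omega\to[0,1]$, with $\int(1-v)dQ=s$, such that $\int e^{(\alpha-1)\phi}dQ_n\ge(1-1/m)^2\int ve^{(\alpha-1)\phi}dQ$. By H\"older's inequality and \eqref{eq:onE},
\begin{align}
\Big(\int ve^{(\alpha-1)\phi}dQ\Big)^\alpha\Big(\int we^{\alpha\phi}dP\Big)^{1-\alpha}\ge A\int vw\,dM\ge A\left(M(E)-2se^{(r_\var+O(\gamma))m}\right).
\end{align}
The right side is $(1-o(1))A$ and does not depend on $\phi$. Taking logarithms and dividing by $\alpha(\alpha-1)<0$, we conclude that $\widehat R^{\,n}_\alpha\le R_\alpha(\pi)+o(1)$ on $\mathcal E_n$.
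\end{proof}

\end{document}
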